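\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{pty}{Property}
\renewcommand{\thepty}{P\arabic{pty}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\SS}{\mathscr S}
\renewcommand{\AA}{\mathscr A}
\newcommand{\BB}{\mathscr B}
\newcommand{\DD}{\mathscr D}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sfE}{\mathsf E}
\newcommand{\sfM}{\mathsf M}
\newcommand{\mm}{\mathfrak m}
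\newcommand{\prob}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\pCE}{\mathsf{pCE}}
\newcommand{\HK}{\mathsf{HK}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\hlip}{hlip}
\DeclareMathOperator{\supp}{supp}

\title[Nash embeddings of infinite-dimensional metric spaces]{Nash Embeddings of Infinite-Dimensional Metric Spaces: Wasserstein, Hellinger--Kantorovich and Alexandrov Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the quadratic Wasserstein space over a Euclidean space, a complete Riemannian manifold or a separable Hilbert space embeds into $\ell^2$ in such a way that every curve keeps its length. The same holds for Hellinger--Kantorovich spaces and for every complete separable Alexandrov space with curvature bounded below, with no assumption on dimension or local compactness. For the spaces of measures, the embedding is built from the algebra of Lipschitz functions underlying the approximation framework of Fornasier and Sodini. For Alexandrov spaces we obtain a theorem of Nash--Kuiper type by relaxing the pre-Cheeger energy of a finitely additive measure. In both cases a single map identifies the metric Sobolev space of every reference measure with a weighted Sobolev space on $\ell^2$.
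\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The purpose of this paper is to realize the main infinite-dimensional geometries of optimal transport as subsets of a Hilbert space with the induced path distance. The question comes from the work of Fornasier and Sodini \cite{ForSod26}, who extended the sampling methods of \cite{ForHeiSod25} from the Wasserstein space to an abstract class of metric spaces. Their framework asks for an algebra of Lipschitz functions which is dense in energy and on which the pre-Cheeger energy is quadratic. By \cite{ForSavSod23}, such an algebra makes the Sobolev space $H^{1,2}$ a Hilbert space.

Some examples in \cite{ForSod26}, such as weighted Hilbert spaces, are Hilbertian for an evident reason. Others, such as the Wasserstein and Hellinger--Kantorovich spaces, are strongly curved. In all of them, however, the same algebra works for every reference measure. This suggests a geometric explanation which does not involve the measure.

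Such an explanation cannot come from an embedding that controls distances. Andoni, Naor and Neiman \cite{AndNaoNei18} showed that $\prob_2(\R^3)$ has no coarse or uniform embedding into a Hilbert space, although subsets defined by moment bounds have bi-H\"older embeddings into Banach spaces of non-trivial type \cite{LetMer26}. Sobolev calculus, on the other hand, only sees curves and their lengths. Length-preserving embeddings exist for Riemannian manifolds by the theorems of Nash and Kuiper \cite{Nas54,Kui55}, for sub-Riemannian manifolds by Le Donne \cite{LDo13}, and for compact inverse limits of Euclidean polyhedra of bounded dimension by Minemyer \cite{Min15}, following Petrunin \cite{Pet10}. These results concern finite-dimensional, locally compact spaces. The Wasserstein space is classically described as a \emph{quotient} of a space of square-integrable maps \cite{Ott01}. Is it also a \emph{subset} of a Hilbert space?

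We show that it is. Theorem \ref{teo:alg} states that \emph{a complete separable length space has a length-preserving embedding into $\ell^2$ whenever one algebra generates its topology and satisfies the two conditions above for all measures}. The coordinates of the embedding are smooth functions of finitely many elements of the algebra. This applies to $(\prob_2(\sfE),\mathsf W_2)$ and to $(\mathcal M_+(\sfE),\HK)$. To our knowledge, no such embedding was known for $\prob_2(\R^d)$ with $d\ge2$.

We then turn to spaces for which no such algebra is known. Theorem \ref{teo:alex} states that \emph{every complete separable Alexandrov space with curvature bounded below has a length-preserving embedding into $\ell^2$, and the embedding can be taken uniformly close to any given map with Lipschitz constant less than one}. This covers, for instance, the completed Gromov--Wasserstein space. Combining the two theorems, we also embed the Wasserstein space over any such Alexandrov space (Corollary \ref{cor:w2}).

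Both constructions use Nash's spirals, and the passage to the limit in the second one adapts a semicontinuity argument of Petrunin \cite[Lemma 2.3]{Pet10}. The main new ingredient is Proposition \ref{prop:smooth}. It perturbs a Lipschitz map so that its components admit a common Hilbertian gradient bound at \emph{every} point of a ball. Since balls are not compact, the dual objects of this problem are finitely additive measures. We attach a Cheeger energy to each of them and show that its almost minimizers produce strainers, in the sense of \cite{BurGroPer92}, at a uniform scale.

Finally, each of our embeddings identifies $H^{1,2}(\SS,\sfd,\mm)$ with a weighted Sobolev space on $\ell^2$, for all $\mm$ at once (Proposition \ref{prop:sob}). The optimal transport examples of \cite{ForSod26} are therefore instances of the weighted Hilbert space example. For separable Alexandrov spaces this also gives a new proof of the universal infinitesimal Hilbertianity established in \cite{NunPasSou25}. That property alone does not imply the existence of an embedding, as Example \ref{ex:counter} shows.

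\section{Metric Sobolev spaces and Nash embeddings}

Throughout the paper $(\SS,\sfd)$ is a complete and separable length space, $B_r(x)$ is an open ball, and $\sfd_p:=\sfd(\cdot,p)$. For a map $u$ from $\SS$ to a Hilbert space, $\Lip(u)$ is its Lipschitz constant, and
\[
\lip_r u(x):=\Lip\big(u|_{B_r(x)}\big),\qquad \lip u(x):=\inf_{r>0}\lip_r u(x).
\]
The function $\lip u$ is upper semicontinuous, and $\Lip(u)=\sup\lip u$ because $\SS$ is a length space. If $u$ is locally Lipschitz with values in $\R^m$, compactness of the unit sphere gives
\begin{equation}\label{eq:max}
\lip u(x)=\max_{|a|=1}\lip(a\cdot u)(x).
\end{equation}
For a symmetric matrix $Q$ we write $Q[a]:=a^\top Qa$. We denote by $\DD$ the countable family of functions $\sfd_p\wedge R$, where $R\in\N$ and $p$ runs in a fixed countable dense set.

Given a finite Borel measure $\mm\ge0$ on a complete and separable metric space, the pre-Cheeger energy of a bounded Lipschitz function is $\pCE_\mm(f):=\int(\lip f)^2\de\mm$. Its relaxation in $L^2(\mm)$ is the Cheeger energy $\CE_\mm(f)=\int|Df|^2\de\mm$, whose domain is the Sobolev space $H^{1,2}$. We use two standard facts, see \cite{AmbGigSav13,AmbGigSav14} and \cite[Theorem 2.3]{ForSavSod23}.
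\begin{enumerate}
\item[(i)] If $f$ is Lipschitz, then $|Df|\le\lip f$. If $f_n\to f$ in $L^2(\mm)$ and $\pCE_\mm(f_n)\to\CE_\mm(f)<\infty$, then $\lip f_n\to|Df|$ in $L^2(\mm)$.
\item[(ii)] A function $f\in L^2(\mm)$ belongs to $H^{1,2}$ if and only if there is $G\in L^2(\mm)$ such that $|f(\gamma_1)-f(\gamma_0)|\le\int_0^1G(\gamma_t)|\dot\gamma_t|\de t$ for $\pi$-a.e.\ $\gamma$ and every test plan $\pi$. The least such $G$ is $|Df|$. Here a test plan is a probability on curves with square-integrable speed whose time marginals are bounded by a fixed multiple of $\mm$.
\end{enumerate}

\subsection{Nash embeddings}

\begin{definition}\label{def:nash}
A map $\Phi$ from $\SS$ to a complete and separable metric space $Y$ is a \emph{Nash embedding} if:
\begin{enumerate}
\item[(N1)] $\Phi$ is $1$-Lipschitz and is a homeomorphism onto its image;
\item[(N2)] every absolutely continuous curve $\sigma:[0,1]\to Y$ with $\sigma_t\in\Phi(\SS)$ for a.e.\ $t$ has the form $\Phi\circ\gamma$, where $\gamma$ is absolutely continuous and $|\dot\gamma|=|\dot\sigma|$ a.e.
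\end{enumerate}
\end{definition}

A Nash embedding preserves the length, finite or infinite, of every continuous curve $\gamma$. Indeed, $\Phi$ does not increase length, and if $\Phi\circ\gamma$ is rectifiable we apply (N2) to its constant-speed parametrization. Thus $(\SS,\sfd)$ is isometric to $\Phi(\SS)$ with its path distance. A composition of Nash embeddings is again a Nash embedding.

Under (N1), the set $\Phi(\SS)$ is a $G_\delta$, and $\gamma:=\Phi^{-1}\circ\sigma$ is continuous on the set $T_\sigma:=\sigma^{-1}(\Phi(\SS))$. To verify (N2) it suffices to prove that, for every $v\in\DD$,
\begin{equation}\label{eq:crit}
|v(\gamma_t)-v(\gamma_s)|\le\int_s^t|\dot\sigma|\quad\text{for all $s<t$ in a set of full measure.}
\end{equation}
Taking the supremum over $v$ then bounds $\sfd(\gamma_s,\gamma_t)$ in the same way, and $\gamma$ extends to $[0,1]$ by completeness.

\begin{proposition}\label{prop:sob}
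Let $\Phi:\SS\to\ell^2$ be a Nash embedding. For every finite Borel measure $\mm$ on $\SS$, the map $F\mapsto F\circ\Phi$ is an isometric isomorphism from $H^{1,2}(\ell^2,|\cdot|,\Phi_\#\mm)$ onto $H^{1,2}(\SS,\sfd,\mm)$, and $|D(F\circ\Phi)|=|DF|\circ\Phi$.
\end{proposition}

\begin{proof}
Composition with $\Phi$ identifies the two $L^2$ spaces. By Fubini's theorem, a test plan for $\Phi_\#\mm$ is concentrated on curves lying in $\Phi(\SS)$ at almost every time. By (N2), the map $\gamma\mapsto\Phi\circ\gamma$ induces a bijection between the test plans of the two spaces and preserves speeds. We conclude by (ii).
\end{proof}

\subsection{Two classes of spaces}

The first class is described by the following properties of a vector space $\AA\subset\Lip_b(\SS)$ and a measure $\mm$, taken from \cite{ForSavSod23,ForSod26}.

\begin{pty}[Density in energy]\label{it:1}
Each $f\in H^{1,2}(\SS,\sfd,\mm)$ is the $L^2(\mm)$-limit of functions $f_n\in\AA$ with $\pCE_\mm(f_n)\to\CE_\mm(f)$.
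\end{pty}

\begin{pty}[Quadraticity]\label{it:2}
The restriction of $\pCE_\mm$ to $\AA$ satisfies the parallelogram identity.
\end{pty}

In the next two examples the metric space is complete, separable and geodesic. Moreover, one space $\AA$ generates its topology and satisfies \ref{it:1} and \ref{it:2} for every finite $\mm$.

\begin{example}[Wasserstein spaces]\label{ex:w2}
Let $\sfE$ be a Euclidean space, a complete connected Riemannian manifold or a separable Hilbert space, let $o\in\sfE$, and let $\SS=(\prob_2(\sfE),\mathsf W_2)$. For $\phi\in C^1(\sfE)$ with $|\nabla\phi|\le C(1+\sfd_o)$ set $\phi^\star(\mu):=\int\phi\de\mu$. Then
\[
\lip\phi^\star(\mu)=\|\nabla\phi\|_{L^2(\mu)}.
\]
The upper bound follows by integrating along displacement interpolations, since the right-hand side is $\mathsf W_2$-continuous. The lower bound follows by pushing $\mu$ forward with $\exp(t\nabla\phi)$.

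Let $\AA$ consist of the bounded Lipschitz functions of the form $F(\phi_1^\star,\dots,\phi_k^\star)$ with $F\in C^1(\R^k)$. The formula above and the chain rule give \ref{it:2}. Property \ref{it:1} holds because $\AA$ contains the cylinder functions, which are dense in energy by \cite[Theorem 4.10 and Section 6]{ForSavSod23}. These functions generate the narrow topology. To control second moments, choose a smooth Lipschitz $\psi$ with $|\psi-\sfd_o|\le1$. Then $\arctan\circ(\psi^2)^\star\in\AA$, so $\AA$ generates the $\mathsf W_2$ topology.
\end{example}

\begin{example}[Hellinger--Kantorovich spaces]\label{ex:hk}
Let $\sfE$ be a Euclidean space or a complete connected Riemannian manifold, and let $\SS=(\mathcal M_+(\sfE),\HK)$. Let $\AA$ be spanned by the functions $F(\mu(\sfE),\phi_1^\star(\mu),\dots,\phi_k^\star(\mu))$, with $F$ and $\phi_i$ smooth and compactly supported. They generate the narrow topology, which is the topology of $\HK$ \cite{LieMieSav18}. Properties \ref{it:1} and \ref{it:2} hold for every $\mm$ by \cite[Corollary 4.17 and Proposition 4.7]{DscSod25}; see also \cite[Example 2.6]{ForSod26}.
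\end{example}

The second class is defined in terms of distances only. For $y,z\ne x$ set
\[
\langle y,z\rangle_x:=\frac{\sfd(x,y)^2+\sfd(x,z)^2-\sfd(y,z)^2}{2\,\sfd(x,y)\,\sfd(x,z)}\in[-1,1].
\]

{\renewcommand{\thepty}{S}
\begin{pty}[Non-negative curvature at small scales]\label{it:S}
For every $n\in\N$ and $\delta>0$, each point of $\SS$ has a neighborhood $U$ such that
\begin{equation}\label{eq:sturm}
\sum_{i,j=1}^n\lambda_i\lambda_j\langle y_i,y_j\rangle_x\ge-\delta\Big(\sum_{i=1}^n\lambda_i\Big)^2
\quad\text{for all }x\in U,\ y_i\in U\setminus\{x\},\ \lambda_i\ge0.
\end{equation}
\end{pty}}

\begin{example}[Alexandrov spaces]\label{ex:alex}
In a complete length space with curvature bounded below by $\kappa$, of any dimension, the Lang--Schroeder--Sturm inequality states that
\[
\sum_{i,j}\lambda_i\lambda_j\cos\tilde\angle_\kappa(y_i,x,y_j)\ge0\quad\text{for all }\lambda_i\ge0,
\]
where $\tilde\angle_\kappa$ is the comparison angle at $x$; see \cite{LanSch97,Stu99,Yok12}. The difference between $\cos\tilde\angle_\kappa(y,x,z)$ and $\langle y,z\rangle_x$ tends to zero uniformly with the diameter of the triangle, so \ref{it:S} holds. Separable infinite-dimensional examples include the Wasserstein space over a non-negatively curved space \cite{Stu06} and the completion of the $L^2$-Gromov--Wasserstein space \cite{Stu23}.
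\end{example}

Some assumption beyond Hilbertianity of the Sobolev spaces is needed.

\begin{example}[A Hilbertian space with no Nash embedding]\label{ex:counter}
Let $D$ be a closed equilateral triangle in the plane. For each triangle $T$ of each dyadic subdivision of $D$, say of side $r$, join a new point $z_T$ to the vertices $x_1,x_2,x_3$ of $T$ by three segments of length $r/2$. The resulting compact geodesic space $\SS$ contains $D$ isometrically.

Define $\iota:\SS\to\R^2\oplus\ell^2$ as the identity on $D$, send $z_T$ to the barycenter of $T$ plus $re_T$, with $(e_T)$ orthonormal, and extend affinely on the segments. This map is bi-Lipschitz. At almost every time it multiplies the speed of a curve by a factor $w$, equal to $1$ on $D$ and to $4/\sqrt3$ elsewhere. By (ii), $|Df|=w\,|D(f\circ\iota^{-1})|\circ\iota$ for every $\mm$. Squared minimal gradients on weighted Hilbert spaces are pointwise quadratic \cite{Sav22}, so $H^{1,2}(\SS,\sfd,\mm)$ is always a Hilbert space.

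Suppose that $\Phi:\SS\to\ell^2$ preserves lengths. Then $\Phi|_D$ is differentiable almost everywhere with isometric differential. For triangles $T$ shrinking to such a point we get the contradiction
\[
(3+o(1))r^2=\sum_{i<j}|\Phi(x_i)-\Phi(x_j)|^2\le3\sum_i|\Phi(x_i)-\Phi(z_T)|^2\le\tfrac94r^2.
\]
\end{example}

\section{Construction of the embeddings}

We build the embeddings by successively appending coordinates, and we write $\ell^2$ for square-summable families over any countable index set. A map $\Psi:\SS\to\ell^2$ is \emph{locally finite} if each point has a neighborhood on which all but finitely many coordinates vanish. When two points $y,z$ are given, $\Delta u$ stands for $u(y)-u(z)$.

The following quantity measures whether a map and a function can be controlled by the same Riemannian metric.

\begin{definition}\label{def:hlip}
Let $\Psi$ be locally finite, let $f$ be real valued, and assume that both are locally Lipschitz. Near $x$, regard $u=(\Psi,f)$ as a map into $\R^m\times\R$. We define $\hlip u(x)$ as the infimum of the numbers $\theta>0$ for which there is a positive semidefinite matrix $Q$ with
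\begin{align*}
\lip(a\cdot u)(x)^2&\le Q[a]&&\text{for all }a\in\R^{m+1},\\
Q[a]&\le\theta^2|a|^2&&\text{for all }a\in(\R^m\times\{0\})\cup(\{0\}\times\R).
\end{align*}
\end{definition}

Vanishing coordinates do not affect this number. We have
\begin{equation}\label{eq:hlip}
\max\{\lip\Psi(x),\lip f(x)\}\le\hlip u(x)\le\lip u(x),
\end{equation}
with equality on the left if $a\mapsto\lip(a\cdot u)(x)^2$ is a quadratic form. Moreover $u\mapsto\hlip u(x)$ is a seminorm, because
\begin{equation}\label{eq:sum}
\big(Q[a]^{1/2}+Q'[a]^{1/2}\big)^2\le(\theta+\theta')\big(Q[a]/\theta+Q'[a]/\theta'\big).
\end{equation}

In the next two lemmas, $\BB\subset\Lip_b(\SS)$ generates the topology and is stable under composition with smooth functions of finitely many variables. One possible choice is $\BB=\Lip_b(\SS)$.

\begin{lemma}\label{le:part}
Given an open cover of $\SS$, there are members $U_j$ of the cover and non-negative functions $\chi_j\in\BB$, $j\ge1$, such that $\supp\chi_j\subset U_j$, the supports form a locally finite family, and $\sum_j\chi_j^2=1$.
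\end{lemma}

\begin{proof}
By the assumptions on $\BB$ and the Lindel\"of property, there are $b_j\in\BB$ with values in $[0,\pi/2]$, supported in members $U_j$ of the cover, such that the interiors of the sets $\{b_j=\pi/2\}$ cover $\SS$. Take $\chi_j:=\sin b_j\prod_{i<j}\cos b_i$.
\end{proof}

\begin{lemma}\label{le:spiral}
Let $\Psi,f$ be as in Definition \ref{def:hlip}, let $\omega:\SS\to(0,\infty)$ be continuous, and assume that $\hlip(\Psi,f/\omega(x))(x)<\theta$ for every $x$. For every $\eta>0$ there is a locally finite map $\Theta$ with $|\Theta|\le\eta$ such that $\Psi^+:=(\Psi,\Theta)$ is $(\theta+\eta)$-Lipschitz and each $x$ has a neighborhood on which
\begin{equation}\label{eq:dom}
|f(y)-f(z)|\le\omega(x)\,|\Psi^+(y)-\Psi^+(z)|.
\end{equation}
If $f$ and the coordinates of $\Psi$ belong to $\BB$, then so do the coordinates of $\Theta$.
\end{lemma}

\begin{proof}
Fix $x$ and choose $0<\omega'<\omega(x)$ such that $u:=(\Psi,f/\omega')$ still has $\hlip u(x)<\theta$. Keep only the finitely many coordinates of $\Psi$ which are needed near $x$. Adding a small multiple of the identity to a matrix from Definition \ref{def:hlip}, we find a positive definite $Q$ whose two diagonal blocks are bounded by $\theta^2$ and which, by \eqref{eq:max}, satisfies $\lip(Q^{-1/2}u)(x)<1$.

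Let $P$ be the projection onto $\R^m\times\{0\}$. The inequality $(a\cdot\xi)^2\le Q[a]\,Q^{-1}[\xi]$ gives both $\theta^2Q^{-1}\ge P$ and $\theta^2Q^{-1}\ge I-P$. Set $w:=(\theta^2Q^{-1}-P)^{1/2}u$. For $y,z$ in an open neighborhood $U$ of $x$, on which we may also assume $\omega>\omega'$, we obtain
\begin{equation}\label{eq:loc}
\frac{|\Delta f|^2}{(\omega')^2}\le|\Delta\Psi|^2+|\Delta w|^2\le\theta^2\sfd(y,z)^2.
\end{equation}

Apply Lemma \ref{le:part} to these neighborhoods, and let $\omega_j$ and $w_j=(w_{j,i})_{i\le n_j}$ be the data $\omega'$ and $w$ attached to $U_j$. Let $\Theta$ have coordinates
\[
\lambda_j^{-1}\chi_j\cos(\lambda_jw_{j,i}),\qquad\lambda_j^{-1}\chi_j\sin(\lambda_jw_{j,i}),
\]
where the $\lambda_j$ are so large that $\sum_jn_j(1+\Lip(\chi_j)^2)\lambda_j^{-2}\le\eta^2$. Then $|\Theta|\le\eta$ and
\begin{equation}\label{eq:spiral}
|\Delta\Theta|^2=\sum_{j,i}\lambda_j^{-2}\Big(|\Delta\chi_j|^2+4\chi_j(y)\chi_j(z)\sin^2\frac{\lambda_j\Delta w_{j,i}}2\Big).
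\end{equation}
We have $\Lip(\Psi)\le\theta$ by \eqref{eq:hlip}, and $\sum_j\chi_j(y)\chi_j(z)\le1$. Hence \eqref{eq:loc} and \eqref{eq:spiral} give $|\Delta\Theta|^2\le(\eta^2+\theta^2)\sfd(y,z)^2-|\Delta\Psi|^2$, which is the Lipschitz bound.

Finally, fix any $x$ and keep in \eqref{eq:spiral} only the finitely many indices with $\chi_j(x)>0$. As $y,z\to x$,
\[
|\Delta\Psi^+|^2\ge(1-o(1))\sum_j\chi_j(x)^2\big(|\Delta\Psi|^2+|\Delta w_j|^2\big)\ge(1-o(1))\sum_j\frac{\chi_j(x)^2}{\omega_j^2}\,|\Delta f|^2.
\]
Since $\omega_j<\omega(x)$ for these indices, \eqref{eq:dom} follows.
\end{proof}

\subsection{Spaces with a quadratic pre-Cheeger energy}\label{sub:alg}

When the pre-Cheeger energy is quadratic, Lemma \ref{le:spiral} can be iterated without changing the coordinates already constructed.

\begin{theorem}\label{teo:alg}
Let $(\SS,\sfd)$ be a complete and separable length space. Assume that a vector space $\AA\subset\Lip_b(\SS)$ generates the topology and satisfies \ref{it:1} and \ref{it:2} for every Borel probability measure. Then there is a Nash embedding $\Phi:\SS\to\ell^2$, each coordinate of which is a smooth function of finitely many elements of $\AA$.

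In particular, the Wasserstein and Hellinger--Kantorovich spaces of Examples \ref{ex:w2} and \ref{ex:hk} have Nash embeddings into $\ell^2$.
\end{theorem}

\begin{proof}
Let $\BB$ be the set of smooth functions of finitely many elements of $\AA$. By \ref{it:2} for $\mm=\delta_x$, the map $f\mapsto\lip f(x)^2$ is a quadratic form on $\AA$. Every element of $\BB$ differs from an element of $\AA$ by a function $h$ with $\lip h(x)=0$. Hence this map is quadratic on $\BB$ as well.

\emph{Step 1: a countable family of constraints.} Call $(f,\omega)$ admissible if $f\in\AA$, if $\omega$ is positive, bounded and continuous, and if $\sup(\lip f/\omega)<1$. Fix $v\in\DD$ and $n\in\N$. For every Borel probability $\mm$ there is an admissible pair with
\begin{equation}\label{eq:task}
\int_\SS\big(|f-v|+(\omega-1)_+\big)\de\mm<\frac1n.
\end{equation}
Indeed, \ref{it:1} and (i) provide $f\in\AA$ satisfying this inequality with $\lip f$ in place of $\omega$. The bounded upper semicontinuous function $\lip f$ is the decreasing limit of bounded continuous functions $\omega_i$, and we take $\omega=\omega_i+1/i$ with $i$ large.

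For a fixed pair, \eqref{eq:task} defines an open subset of the separable metrizable space $\prob(\SS)$. By the Lindel\"of property, there is one sequence $(f_k,\omega_k)_{k\ge1}$ of admissible pairs which contains a solution of \eqref{eq:task} for every $v$, $n$ and $\mm$. Adding countably many pairs, we may assume that the $f_k$ generate the topology.

\emph{Step 2: the iteration.} Start from $\Psi_0=0$. Suppose that $\Psi_{k-1}$ is locally finite, has coordinates in $\BB$, and satisfies $\Lip(\Psi_{k-1})<1$. By the equality case in \eqref{eq:hlip}, Lemma \ref{le:spiral} applies to $\Psi_{k-1},f_k,\omega_k$ with some $\theta<1$. With $\Theta_k$ the resulting map, set
\[
\Psi_k:=(\Psi_{k-1},\Theta_k,c_kf_k).
\]
We choose $\eta$ and $c_k>0$ so small that $\Lip(\Psi_k)<1$ and $|(\Theta_k,c_kf_k)|\le2^{-k}$. The map $\Phi$ collecting all these coordinates takes values in $\ell^2$ and is $1$-Lipschitz. It satisfies (N1), because each $c_kf_k$ is one of its coordinates.

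\emph{Step 3: curves.} Let $\sigma$ be as in (N2), and let $\gamma=\Phi^{-1}\circ\sigma$ on $T_\sigma$. On this set, $f_k\circ\gamma$ agrees with a multiple of a coordinate of $\sigma$, which is absolutely continuous. By \eqref{eq:dom} and the continuity of $\gamma$, its derivative is bounded in modulus by $\omega_k(\gamma_t)|\dot\sigma_t|$ for a.e.\ $t$. Thus
\[
|f_k(\gamma_t)-f_k(\gamma_s)|\le\int_s^t(\omega_k\circ\gamma)\,|\dot\sigma|\quad\text{for all }s<t\text{ in }T_\sigma.
\]
Given $v\in\DD$, use \eqref{eq:task} with $\mm$ the normalization of $\gamma_\#\big((1+|\dot\sigma_t|)\de t\big)$. Along a suitable sequence of indices, $f_k\circ\gamma\to v\circ\gamma$ a.e.\ and $\int_0^1(\omega_k\circ\gamma-1)_+|\dot\sigma|\to0$. This proves \eqref{eq:crit}.
\end{proof}

\subsection{The Cheeger energy of a mean}\label{sub:mean}

Without a quadratic algebra, the hypothesis of Lemma \ref{le:spiral} has to be restored at each step by a small perturbation. We obtain the perturbation by duality.

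Let $B\subset\SS$ be a ball and let $\sfM$ be a \emph{mean} on $B$, that is, a positive linear functional on the space $\ell^\infty(B)$ of all bounded functions with $\sfM[1]=1$. Then $\|h\|:=\sfM[h^2]^{1/2}$ is a Hilbertian seminorm, monotone in $|h|$, and $\sfM[h]\le\|h\|$. For Lipschitz functions $g,v:\SS\to\R$ we define
\[
\pCE_\sfM(g):=\inf_{r>0}\|\lip_rg\|^2,\qquad
\CE_\sfM(v):=\sup_{\eta>0}\ \inf\big\{\pCE_\sfM(g):\|g-v\|_\infty<\eta\big\}.
\]
The infimum over $r$ is taken outside the mean, so all our estimates must hold at a radius independent of the point. We also set
\[
g_t^-(x):=\inf_{\sfd(x,y)\le t}g(y),\quad g_t^+(x):=\sup_{\sfd(x,y)\le t}g(y),\quad
s_t^\pm g:=\frac{|g_t^\pm-g|}t,\quad A_tg:=\frac1t\int_0^tg_\tau^-\de\tau.
\]
Since $\SS$ is a length space, $(\tau,x)\mapsto g_\tau^-(x)$ is $\Lip(g)$-Lipschitz in each variable. The same holds locally, with the Lipschitz constant of $g$ on a neighborhood of the balls involved. In particular $A_tg$ is Lipschitz and $\|A_tg-g\|_\infty\le t\Lip(g)$.

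If $h=\sfd(z,w)$, then $g_{\tau+h}^-(w)\le g_\tau^-(z)$, and so
\[
t\big(A_tg(w)-A_tg(z)\big)\le\int_0^t\big(g_\tau^-(w)-g_{\tau+h}^-(w)\big)\de\tau\le h\big(g(w)-g_{t+h}^-(w)\big).
\]
It follows that
\begin{equation}\label{eq:erosion}
\lip_\rho A_tg\le s_t^-g+4\rho\Lip(g)/t\quad\text{for every }\rho>0.
\end{equation}

The next lemma says that an almost minimizer realizes its slope both upwards and downwards. It is a finite-scale version of familiar properties of minimal relaxed gradients \cite{AmbGigSav14}.

\begin{lemma}\label{le:min}
Let $v$ be $1$-Lipschitz, $\alpha\in(0,1)$ and $\eta>0$. There are a Lipschitz function $g$ with $\|g-v\|_\infty<\eta$ and a radius $r>0$ such that $L:=\lip_rg$ satisfies
\[
\|L\|^2\le\CE_\sfM(v)+\alpha,\qquad\|(L-1)_+\|\le C\alpha^{1/4},\qquad\sfM\big[L^2-(s_t^\pm g)^2\big]\le2\alpha
\]
for all sufficiently small $t>0$. The constant $C$ is absolute.
\end{lemma}

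\begin{proof}
Write $E:=\CE_\sfM(v)\le1$. Decreasing $\eta$, we may assume that
\begin{equation}\label{eq:lower}
\pCE_\sfM(h)\ge E-\alpha\quad\text{whenever }\|h-v\|_\infty<\eta.
\end{equation}
Choose $g$ with $\|g-v\|_\infty<\eta$ and $r>0$ such that $\bar L:=\lip_{2r}g$ has $\|\bar L\|^2\le E+\alpha$. This gives the first estimate. For small $t$, both $A_tg$ and $-A_t(-g)$ are allowed in \eqref{eq:lower}. By \eqref{eq:erosion} we get $\|s_t^\pm g\|^2\ge E-\alpha$, which gives the third estimate.

For the second one we may assume that $\{L>1\}$ is not empty. Take $g'$ arbitrarily close to $v$ in the uniform norm, and $r'>0$, such that $L':=\lip_{r'}g'$ has $\|L'\|^2\le E+\alpha$. Applying \eqref{eq:lower} to $(g+g')/2$ gives $\|(\bar L+L')/2\|^2\ge E-\alpha$. By the parallelogram identity, $\|\bar L-L'\|^2\le8\alpha$.

Let $\chi:=(1-\sfd(\cdot,\{L>1\})/r)_+$. For $\rho\le r'$,
\[
\lip_\rho\big(\chi v+(1-\chi)g'\big)\le\chi+(1-\chi)L'+\frac{\|v-g'\|_\infty+\rho\Lip(v-g')}r.
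\]
Use \eqref{eq:lower}, let $\rho\to0$, and then let $\|v-g'\|_\infty\to0$. We find
\[
(E-\alpha)_+^{1/2}\le\|\chi+(1-\chi)\bar L\|+\sqrt{8\alpha}.
\]
On the other hand, $\bar L>1$ where $\chi>0$, and $\chi=1$ where $L>1$. Therefore $(\chi+(1-\chi)\bar L)^2\le\bar L^2-(L-1)_+^2$. Together, the last two inequalities give $\|(L-1)_+\|^2\le C\sqrt\alpha$.
\end{proof}

The curvature assumption enters only through the following pointwise statement.

\begin{lemma}\label{le:strain}
For every $N\in\N$ there are $C>0$ and $\beta_0\in(0,1/4)$ with the following property. Let $0<\beta<\beta_0$ and $\delta:=\beta^{N+4}$, and assume that \eqref{eq:sturm} holds in $U\supset B_t(x)$ with this $\delta$ and $n=N+2$. Let $g_1,\dots,g_N$ be Lipschitz functions, with $g_l$ being $L_l$-Lipschitz on $B_t(x)$. Set
\[
t_l:=\beta^lt,\qquad\rho:=\delta t_N,\qquad f_l:=A_{t_l}g_l.
\]
Call $l$ good if $s_{t_l}^\pm g_l(x)>(1-\delta)L_l$ for both signs, and bad otherwise. Then there is a positive semidefinite matrix $G$ with $G_{ll}\le L_l^2$ such that
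\begin{equation}\label{eq:gram}
\lip_\rho(c\cdot f)(x)\le G[c]^{1/2}+|c|\Big(C\beta\sum_lL_l+\sum_{l\text{ bad}}L_l\Big)\quad\text{for all }c\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
All constants depend only on $N$, and $\lip_\rho$ is evaluated at $x$.

\emph{Step 1: sums of distance functions.} For $w,y\ne z$ we have
\begin{equation}\label{eq:first}
\sfd_y(w)-\sfd_y(z)\le\frac{\sfd_y(w)^2-\sfd_y(z)^2}{2\sfd_y(z)}=-\sfd(z,w)\langle w,y\rangle_z+\frac{\sfd(z,w)^2}{2\sfd_y(z)}.
\end{equation}
Consider at most $N+1$ points $y_i\in U$ with $\sfd(x,y_i)\ge s\ge2\rho$, and weights $\lambda_i\ge0$ with sum $1$. We claim that
\begin{equation}\label{eq:basic}
\lip_\rho\Big(\sum_i\lambda_i\sfd_{y_i}\Big)^2\le\sum_{i,j}\lambda_i\lambda_j\langle y_i,y_j\rangle_x+C(\delta+\rho/s).
\end{equation}
Take distinct $z,w\in B_\rho(x)$ and let $\xi:=(-\sum_i\lambda_i\langle w,y_i\rangle_z)_+\le1$. By \eqref{eq:first}, the increment of $\sum_i\lambda_i\sfd_{y_i}$ from $z$ to $w$ is at most $(\xi+2\rho/s)\sfd(z,w)$. Applying \eqref{eq:sturm} at $z$, with the additional point $w$ of weight $\xi$, gives
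\[
\xi^2\le\sum_{i,j}\lambda_i\lambda_j\langle y_i,y_j\rangle_z+4\delta.
\]
Since $|\langle y_i,y_j\rangle_z-\langle y_i,y_j\rangle_x|\le C\rho/s$, the claim follows.

If $l$ is good, then $L_l>0$ and there are points $p_l^\pm$ with
\[
\sfd(x,p_l^\pm)\le t_l,\qquad\pm\big(g_l(p_l^\pm)-g_l(x)\big)>(1-\delta)L_lt_l.
\]
Consequently $\sfd(x,p_l^\pm)\ge(1-\delta)t_l$ and $\sfd(p_l^+,p_l^-)\ge2(1-\delta)t_l$. Using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:opp}
\langle p_l^+,p_l^-\rangle_x\le-1+C\delta,\qquad\lip_\rho\big(\sfd_{p_l^+}+\sfd_{p_l^-}\big)\le C\sqrt\delta.
\end{equation}

\emph{Step 2: comparison of $f_l$ with a distance function.} We show that, for good $l$,
\begin{equation}\label{eq:dist}
\lip_\rho\big(f_l+L_l\sfd_{p_l^+}\big)\le C\delta^{1/4}L_l.
\end{equation}
Drop the index $l$ and normalize so that $L_l=t_l=1$ and $g(x)=0$; then $\rho\le\delta$. Since $g_1^-(x)<-1+\delta$, the Lipschitz property of $g_\tau^-$ gives
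\begin{equation}\label{eq:linear}
g_\tau^-(w)=-\tau+O(\delta)\quad\text{for }w\in B_\rho(x),\ 0\le\tau\le1+4\delta.
\end{equation}
Fix $z,w\in B_\rho(x)$ and $\tau\in[\sqrt\delta,1]$. Let $y$ satisfy $\sfd(z,y)\le\tau$ and $g(y)\le g_\tau^-(z)+\delta$. Then $\sfd(x,y)=\tau+O(\delta)$ and $\sfd(y,p^+)\ge1+\tau-C\delta$, so that $\langle y,p^+\rangle_x\le-1+C\sqrt\delta$. By \eqref{eq:basic} with $s=\sqrt\delta/2$, we have $\lip_\rho(\sfd_y+\sfd_{p^+})\le C_1\delta^{1/4}$. Hence $\sfd(w,y)\le\tau+h$, where
\[
h:=\sfd_{p^+}(z)-\sfd_{p^+}(w)+C_1\delta^{1/4}\sfd(z,w).
\]
The number $h$ may be negative. It does not depend on $\tau$ or $y$, and $|h|\le2\sfd(z,w)\le4\delta$. Taking the infimum over $y$ gives $g_{\tau+h}^-(w)\le g_\tau^-(z)$. For $\tau<\sqrt\delta$ we simply use $g_\tau^-(w)-g_\tau^-(z)\le\sfd(z,w)$. By \eqref{eq:linear},
\begin{align*}
f(w)-f(z)&\le\sqrt\delta\,\sfd(z,w)+\int_{\sqrt\delta}^1\big(g_\tau^-(w)-g_{\tau+h}^-(w)\big)\de\tau\\
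&=\sqrt\delta\,\sfd(z,w)+\int_0^h\big(g_{\sqrt\delta+\tau}^-(w)-g_{1+\tau}^-(w)\big)\de\tau\le h+C\sqrt\delta\,\sfd(z,w).
\end{align*}
This holds for every ordered pair $z,w$, and \eqref{eq:dist} follows.

\emph{Step 3: the Gram matrix.} Let $l$ be good and $y\in U\setminus\{x\}$, and put $\Sigma_l(y):=\langle p_l^+,y\rangle_x+\langle p_l^-,y\rangle_x$. Applying \eqref{eq:sturm} to $p_l^+,p_l^-,y$ with weights $1,1,\sqrt\delta$ and using \eqref{eq:opp}, we get $\Sigma_l(y)\ge-C\sqrt\delta$. The triangle inequality and \eqref{eq:first} also give
\[
2(1-\delta)t_l\le\sfd(y,p_l^+)+\sfd(y,p_l^-)\le2t_l-\sfd(x,y)\Sigma_l(y)+2\sfd(x,y)^2/t_l.
\]
If $k>l$ is good and $y=p_k^\pm$, this yields $\Sigma_l(y)\le C(\delta t_l/t_k+t_k/t_l)\le C\beta$.

Consider the $2\times2$ array of the numbers $\langle p_l^{i},p_k^{j}\rangle_x$, with signs $i,j\in\{+,-\}$. Each row sum and each column sum is at least $-C\beta$, and the total is at most $C\beta$. All these sums are therefore $O(\beta)$. Setting $K_{lk}:=\langle p_l^+,p_k^+\rangle_x$, we conclude that
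\[
\langle p_l^{i},p_k^{j}\rangle_x=ij\,K_{lk}+O(\beta)\quad\text{for all good }l,k,
\]
the case $l=k$ being covered by \eqref{eq:opp}.

Let $b$ be a vector indexed by the good indices. Put $y_l=p_l^+$ if $b_l\ge0$ and $y_l=p_l^-$ otherwise. By \eqref{eq:basic} with $s=t_N/2$,
\[
\lip_\rho\Big(\sum_l|b_l|\sfd_{y_l}\Big)^2\le K[b]+C_2\beta|b|^2.
\]
Thus $K':=(K+C_2\beta I)/(1+C_2\beta)$ is positive semidefinite with unit diagonal. By \eqref{eq:opp},
\[
\lip_\rho\Big(\sum_lb_l\sfd_{p_l^+}\Big)\le K'[b]^{1/2}+C\beta|b|.
\]
Set $G_{lk}:=L_lL_kK'_{lk}$ for good $l,k$ and $G_{lk}:=0$ otherwise. Then \eqref{eq:gram} follows from the last inequality, from \eqref{eq:dist} with $\delta^{1/4}\le\beta$, and from the bound $\lip_\rho f_l\le L_l$ for the bad indices.
\end{proof}

We can now prove the perturbation result. The essential point is that the ball $B$ does not depend on $\eta$.

\begin{proposition}\label{prop:smooth}
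Assume \ref{it:S}, and fix $x_0\in\SS$, $m\in\N$ and $\eps\in(0,1)$. There is a ball $B$ centered at $x_0$ with the following property. For all $1$-Lipschitz maps $\Psi:\SS\to\R^m$ and $v:\SS\to\R$, and every $\eta>0$, there is a Lipschitz map $u':\SS\to\R^m\times\R$ such that
\[
\|u'-(\Psi,v)\|_\infty\le\eta,\qquad\hlip u'\le1+\eps\ \text{ on }B.
\]
\end{proposition}

\begin{proof}
Let $a_1,\dots,a_{m+1}$ be the coordinate vectors of $\R^{m+1}$, and let $a_{m+2},\dots,a_N$ be an $\eps/3$-net in the unit sphere of $\R^m\times\{0\}$. Below, constants depend only on $N$. We take $\beta$ small, to be fixed in terms of $N$ and $\eps$, and set $\delta:=\beta^{N+4}$ and $\alpha:=\delta^2$. Choose $R>0$ such that \eqref{eq:sturm} holds in $B_{2R}(x_0)$ with this $\delta$ and $n=N+2$, and let $B:=B_R(x_0)$.

\emph{Step 1: duality.} Write $u=(\Psi,v)$, and let $\mathcal C$ be the convex set of Lipschitz maps $u'$ with $\|u'-u\|_\infty\le\eta$. Suppose that the conclusion fails. Then the convex set
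\[
\{h\in\ell^\infty(B):h\ge\hlip u'\text{ on $B$ for some }u'\in\mathcal C\}
\]
does not meet the open convex set $\{h:\sup h<1+\eps\}$. The Hahn--Banach theorem provides a separating functional. It is positive, because the second set is stable under subtraction of non-negative functions. After normalization we obtain a mean $\sfM$ with
\begin{equation}\label{eq:sep}
\sfM[\hlip u']\ge1+\eps\quad\text{for every }u'\in\mathcal C.
\end{equation}

\emph{Step 2: simultaneous regularization.} The functions $v_l:=a_l\cdot u$ are $1$-Lipschitz. Let $E_l:=\CE_\sfM(v_l)\le1$, and choose $\eta_0\in(0,\eta)$ such that, for every $l$,
\begin{equation}\label{eq:lower2}
\pCE_\sfM(h)\ge E_l-\alpha\quad\text{whenever }\|h-v_l\|_\infty\le\eta_0.
\end{equation}
Apply Lemma \ref{le:min} to each $v_l$, with accuracy $\eta_0/(N+1)$, to obtain $g_l$, $r_l$ and $L_l$. Choose $t<\min\{R,r_1,\dots,r_N\}$ so small that the last estimate of that lemma holds for $g_l$ at the scale $t_l=\beta^lt$, and that $f_l:=A_{t_l}g_l$ satisfies $\|f_l-v_l\|_\infty\le\eta_0/(N+1)$.

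At each $x\in B$, Lemma \ref{le:strain} gives a matrix $G(x)$. Let $\zeta(x)$ be the quantity in parentheses in \eqref{eq:gram}. These are bounded functions of $x$, and no measurability is needed. We have $s_{t_l}^\pm g_l\le L_l$ everywhere, and at the points where $l$ is bad,
\[
\delta L_l^2\le\sum_\pm\big(L_l^2-(s_{t_l}^\pm g_l)^2\big).
\]
The right-hand side has mean at most $4\delta^2$, so $\|\zeta\|\le C\beta$. The positive semidefinite matrix $\bar G:=\sfM[G]$ therefore satisfies
\begin{equation}\label{eq:Gbar}
\bar G_{ll}\le E_l+\alpha,\qquad\pCE_\sfM(c\cdot f)^{1/2}\le\bar G[c]^{1/2}+C\beta|c|\quad\text{for all }c\in\R^N.
\end{equation}

\emph{Step 3: linear relations are almost preserved.} Let $e_1,\dots,e_N$ be the coordinate vectors of $\R^N\supset\R^{m+1}$, and put $c_k:=e_k-a_k$. Then $c_k\cdot(v_1,\dots,v_N)=0$. For $|s|\le1$, the function $(e_l+sc_k)\cdot f$ is thus within $\eta_0$ of $v_l$. By \eqref{eq:lower2} and \eqref{eq:Gbar},
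\[
\bar G[e_l+sc_k]\ge E_l-C\beta\ge\bar G[e_l]-C\beta.
\]
Taking $s=\pm\sqrt\beta$ gives $|e_l^\top\bar Gc_k|\le C\sqrt\beta$ for every $l$. Hence $\bar G[c_k]\le C\sqrt\beta$, and so $\sfM\big[G[c_k]^{1/2}\big]\le C\beta^{1/4}$.

Let $u':=(f_1,\dots,f_{m+1})\in\mathcal C$. At every point of $B$ and for every $k$,
\[
G[a_k]^{1/2}\le L_k+G[c_k]^{1/2}\le\Lambda:=1+\sum_{j=1}^N\Big((L_j-1)_++G[c_j]^{1/2}\Big).
\]
A seminorm bounded by $\Lambda$ on an $\eps/3$-net of a unit sphere is bounded by $\Lambda/(1-\eps/3)$ on that sphere. By \eqref{eq:gram} and \eqref{eq:sum}, we deduce $\hlip u'\le(1+\eps/2)\Lambda+\zeta$ on $B$. Taking the mean,
\[
\sfM[\hlip u']\le1+\eps/2+C\beta^{1/4}.
\]
This contradicts \eqref{eq:sep} once $\beta$ is small in terms of $N$ and $\eps$.
\end{proof}

\subsection{Spaces with curvature bounded below}\label{sub:alex}

We first make Proposition \ref{prop:smooth} global. By a \emph{tolerance} we mean a positive function on $\SS$ which is locally bounded away from zero.

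\begin{lemma}\label{le:fine}
Assume \ref{it:S}. Let $0<\theta<\theta'$ and let $\tau$ be a tolerance. If $\Psi:\SS\to\ell^2$ is locally finite, and if $\Psi$ and $v:\SS\to\R$ are $\theta$-Lipschitz, then there are a locally finite Lipschitz map $\Psi'$ and a Lipschitz function $f$ with
\[
|(\Psi',f)-(\Psi,v)|\le\tau,\qquad\hlip(\Psi',f)<\theta'\quad\text{on }\SS.
\]
\end{lemma}

\begin{proof}
Fix $\theta''\in(\theta,\theta')$ and write $u=(\Psi,v)$. Apply Proposition \ref{prop:smooth} to $u/\theta$, keeping only the coordinates needed near a given point. We find that each point has an open neighborhood $U$ with $\inf_U\tau>0$ on which $u$ is a uniform limit of Lipschitz maps having finitely many non-zero coordinates and $\hlip\le\theta''$.

Apply Lemma \ref{le:part} to this cover, and set $\psi_j:=\chi_j^2$. Choose such maps $u_j$ with $|u_j-u|\le\eta_j$ on $U_j$, where
\[
\eta_j\le\inf_{U_j}\tau,\qquad\sum_j\Lip(\psi_j)\eta_j<\theta'-\theta''.
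\]
Then $u':=\sum_j\psi_ju_j$ is locally finite and $|u'-u|\le\tau$. Near a point $x$,
\[
u'=\sum_j\psi_j(x)u_j+\sum_j\big(\psi_j-\psi_j(x)\big)(u_j-u),
\]
where both sums run over the finitely many $j$ with $x\in\supp\psi_j$. At $x$, the first sum has $\hlip\le\theta''$ and the second has $\lip<\theta'-\theta''$. Hence $\hlip u'(x)<\theta'$. By \eqref{eq:hlip}, $u'=:(\Psi',f)$ is Lipschitz.
\end{proof}

To start the iteration we use a logarithmic variant of a truncation due to Moulis \cite{Mou71}.

\begin{lemma}\label{le:trunc}
For every $\eps>0$ there is a locally finite $(1+\eps)$-Lipschitz map $R:\ell^2\to\ell^2$ with $|R(\xi)-\xi|\le\eps$ for every $\xi$.
\end{lemma}

\begin{proof}
Choose a smooth $b:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[\eps,\infty)$ and satisfies $|rb'(r)|\le\eps/2$. Put $r_k:=(\sum_{j\ge k}\xi_j^2)^{1/2}$ and $R(\xi)_k:=b(r_k)\xi_k$. This map is smooth and locally finite, and $|R(\xi)-\xi|^2\le\sum_{r_k<\eps}\xi_k^2\le\eps^2$. Moreover,
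\[
(DR(\xi)h)_k=b(r_k)h_k+r_kb'(r_k)\,\frac{\xi_k}{r_k^2}\sum_{j\ge k}\xi_jh_j,
\]
where the last term is zero if $r_k=0$. The weighted Hardy inequality, that is, Doob's $L^2$ inequality for tail averages with weights $\xi_j^2$, gives
\[
\sum_k\xi_k^2\Big(r_k^{-2}\sum_{j\ge k}\xi_jh_j\Big)^2\le4|h|^2.
\]
Hence $\|DR(\xi)\|\le1+\eps$.
\end{proof}

\begin{theorem}\label{teo:alex}
Let $(\SS,\sfd)$ be a complete and separable length space satisfying \ref{it:S}, for instance an Alexandrov space with curvature bounded below. For every $\Phi_0:\SS\to\ell^2$ with $\Lip(\Phi_0)<1$ and every $\eps>0$, there is a Nash embedding $\Phi:\SS\to\ell^2\oplus\ell^2$ with $|\Phi-(\Phi_0,0)|\le\eps$ on $\SS$.
\end{theorem}

\begin{proof}
We assume $\eps\le1$ and prove the bound with $3\eps$. By Lemma \ref{le:trunc} there is a locally finite $\Psi_0:\SS\to H_0:=\ell^2$ with $\Lip(\Psi_0)<1$ and $|\Psi_0-\Phi_0|\le\eps$. Set $\tau_0:=\eps$, and let $(v_k)_{k\ge1}$ list each element of $\DD$ infinitely often.

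\emph{Step 1: the iteration.} Suppose that we have a locally finite $\Psi_{k-1}:\SS\to H_{k-1}$ with $\Lip(\Psi_{k-1})<1$, and a tolerance $\tau_{k-1}\le2^{1-k}\eps$. Choose
\[
\max\{\Lip(\Psi_{k-1}),1-2^{-k}\}<\theta_k<\theta_k'<1.
\]
Lemma \ref{le:fine} gives $(\Psi_k',f_k)$ within $\tau_{k-1}/2$ of $(\Psi_{k-1},\theta_kv_k)$, with $\hlip(\Psi_k',f_k)<\theta_k'$. In particular $f_k$ is bounded. Apply Lemma \ref{le:spiral} to this pair with $\omega=1$, and set
\[
\Psi_k:=(\Psi_k',\Theta_k,c_kf_k):\SS\to H_k:=H_{k-1}\oplus\ell^2\oplus\R.
\]
Here $\eta$ and $c_k\in(0,1)$ are so small that $\Lip(\Psi_k)<1$ and $|(\Theta_k,c_kf_k)|\le2^{-k}\eps$.

By \eqref{eq:dom} and Lemma \ref{le:part}, there is a locally finite family of closed sets $(F_{k,j})_{j\ge1}$, whose interiors cover $\SS$, such that
\begin{equation}\label{eq:two}
|\Delta f_k|\le|\Delta\Psi_k|\ \text{ on each }F_{k,j},\qquad|\Delta f_k|\le c_k^{-1}|\Delta\Psi_k|\ \text{ on }\SS.
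\end{equation}
By local finiteness we can choose a tolerance $\tau_k\le\tau_{k-1}/2$ with $\tau_k\le c_k2^{-k-j}$ on $F_{k,j}$.

\emph{Step 2: the limit.} Regard all the maps as taking values in the completion of $\bigcup_kH_k$, which is $\ell^2\oplus\ell^2$. Since $|\Psi_k-\Psi_{k-1}|\le2^{1-k}\eps$, they converge uniformly to a $1$-Lipschitz map $\Phi$ with $|\Phi-(\Phi_0,0)|\le3\eps$. If $P_k$ is the orthogonal projection onto $H_k$, then
\begin{equation}\label{eq:close}
|P_k\Phi-\Psi_k|\le\sum_{i\ge k}\frac{\tau_i}2\le\tau_k\le c_k2^{-k-j}\quad\text{on }F_{k,j}.
\end{equation}
In particular, one coordinate of $\Phi$, divided by $c_k$, is uniformly within $2^{-k}$ of $f_k$. For $v\in\DD$, we have $f_k\to v$ uniformly along the indices with $v_k=v$. So every $v\in\DD$ is a uniform limit of continuous linear functions of $\Phi$, and (N1) follows.

\emph{Step 3: curves.} Let $\sigma$ be as in (N2), and let $\gamma=\Phi^{-1}\circ\sigma$ on $T_\sigma$. Fix $k$, two times $s<t$ in $T_\sigma$, and a compact set $T\subset T_\sigma\cap[s,t]$ containing $s$ and $t$. The compact set $\gamma(T)$ meets only finitely many of the sets $F_{k,j}$.

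Set $s_1:=s$. Given $s_i\in T$, choose $j_i$ such that $\gamma_{s_i}$ lies in the interior of $F_{k,j_i}$, and let $t_i$ be the last time in $T$ at which $\gamma$ belongs to $F_{k,j_i}$. If $t_i=t$, stop. Otherwise set $s_{i+1}:=\inf(T\cap(t_i,t])$.

For $l>i$, the point $\gamma_{s_l}$ is not interior to $F_{k,j_i}$. This is clear if $s_l>t_i$. If $s_l=t_i$, then $t_i$ is a limit of later times in $T$, at which $\gamma$ lies outside $F_{k,j_i}$. Hence the indices $j_i$ are distinct, and the procedure stops.

Use the first inequality in \eqref{eq:two} between $s_i$ and $t_i$, and the second one between $t_i$ and $s_{i+1}$. Then replace $\Psi_k$ by $P_k\Phi$ using \eqref{eq:close}. Since the intervals $(t_i,s_{i+1})$ do not meet $T$, we obtain
\[
|f_k(\gamma_t)-f_k(\gamma_s)|\le\int_s^t|\dot\sigma|+c_k^{-1}\int_{[s,t]\setminus T}|\dot\sigma|+4\sum_i2^{-k-j_i}.
\]
The last term is at most $2^{2-k}$ because the $j_i$ are distinct. The middle term can be made arbitrarily small by enlarging $T$. Letting then $k\to\infty$ along the indices with $v_k=v$, we get \eqref{eq:crit}.
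\end{proof}

If the lower curvature bound of $\SS$ is negative, $\prob_2(\SS)$ need not be an Alexandrov space \cite{Stu06}. The two theorems together cover it nonetheless.

\begin{corollary}\label{cor:w2}
If $\SS$ is as in Theorem \ref{teo:alex}, then $(\prob_2(\SS),\mathsf W_2)$ has a Nash embedding into $\ell^2$.
\end{corollary}

\begin{proof}
Fix $o\in\SS$ and apply Theorem \ref{teo:alex} to $\Phi_0=(\sfd_o/2,0,0,\dots)$. We obtain a Nash embedding $\Phi:\SS\to\ell^2$ with $\sfd_o\le2(1+|\Phi|)$. By Theorem \ref{teo:alg} for $\prob_2(\ell^2)$, it suffices to show that $\Phi_\#:\prob_2(\SS)\to\prob_2(\ell^2)$ is a Nash embedding.

This map is $1$-Lipschitz. If $\Phi_\#\mu_n\to\Phi_\#\mu$ in $\prob_2(\ell^2)$, then $\mu_n\to\mu$ narrowly by (N1), and the second moments of $\mu_n$ are uniformly integrable by the growth bound. Thus $\Phi_\#$ satisfies (N1).

Let $(\nu_t)$ be an absolutely continuous curve in $\prob_2(\ell^2)$ lying in the image at almost every time. After reparametrizing by $t+\int_0^t|\dot\nu|$, which preserves null sets, we may assume that it is Lipschitz. By Lisini's superposition theorem \cite{Lis07}, the $\nu_t$ are the time marginals of a probability $\pi$ on absolutely continuous curves with $\int|\dot\sigma_t|^2\de\pi(\sigma)=|\dot\nu_t|^2$ for a.e.\ $t$. By Fubini's theorem and (N2), $\pi$-almost every curve lifts to $\SS$ with the same speed. The marginals $\mu_t$ of the lifted measure satisfy $\Phi_\#\mu_t=\nu_t$ and $\mathsf W_2(\mu_s,\mu_t)\le\int_s^t|\dot\nu|$. This is (N2) for $\Phi_\#$.
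\end{proof}

\begin{remark}
Let $\Phi$ be any of the embeddings above. By Proposition \ref{prop:sob} and the density in energy of $C_b^1(\ell^2)$ \cite[Example 5.3.9]{Sav22}, the quadratic energy $\int|\nabla F|^2\circ\Phi\de\mm$ of the functions $F\circ\Phi$ relaxes to $\CE_\mm$ for every $\mm$. Its integrand is continuous and does not depend on $\mm$. The least squares estimates of \cite[Section 3.1]{ForSod26} therefore apply to the embedded samples, also when $\SS$ is a singular Alexandrov space. Our results are existence statements, however: they give neither an efficient algorithm for evaluating $\Phi$ nor a rate for its finite-dimensional truncations.
\end{remark}

\end{document}
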